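\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}

\title{SIS epidemics with replacements: An optimal bound independent of the stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the mean-field SIS epidemic on a fixed, connected, undirected weighted network of $n$ agents with recovery rate $\delta$. Agents are replaced at total Poisson rate $\mu$ by newcomers whose infection probability has mean $m$ and second moment $m_2$. The known bound on the long-run mean-square infection level depends on the stability margin, and at the epidemic threshold it equals $m_2$ however rare the replacements are. We prove that, whenever the reproduction number is at most one, this level lies between $m_2\rho$ and $(m_2+3m)\rho$, where $\rho=\mu/(\mu+2n\delta)$. Both constants are optimal for every distribution of the newcomers. The upper one is approached by large weighted hierarchical networks close to the threshold, and no regular network approaches it. Under the same assumptions, and for a nondegenerate distribution of the newcomers, we show that the variance of the infection level has exact order $\rho/n$.
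\end{abstract}

\section{Introduction}

In the SIS (Susceptible-Infected-Susceptible) model on a closed network, the disease disappears when the reproduction number $R$ is at most one \cite{LY}. A population that exchanges individuals with its environment behaves differently, because newcomers keep importing the infection. The relevant question is then how much the network amplifies these imports. It belongs to the theory of \emph{open multi-agent systems} \cite{HM,FF}, where performance is usually described by the moments of a scalar function of the state, as in \cite{VH} for consensus.

Vizuete, Frasca and Panteley \cite{VFP} brought this approach to epidemics. They approximated arrivals and departures by replacements on a fixed network, and derived upper bounds for the expectation and variance of $V(x)=\norm{x}^2/n$. Their argument discards the nonlinear term of the dynamics, so the bounds deteriorate as the margin $1-R$ shrinks. Similarly, the noise index of the linearized model in \cite{VFG} diverges as $R\to1$. These results do not tell whether some networks close to the threshold really amplify rare imports by a large factor.

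The nonlinear term is better understood on closed networks. Near the threshold, solutions on a given network are described by the principal eigenvector \cite{PV}. A decay bound for the prevalence, uniform over graphs with $R\le1$, was conjectured in \cite{PSPV}, and a proof is presented in \cite{NC}. The variance of the Markovian SIS process is approximated in \cite{Far}. These works do not treat replacements, which repeatedly create localized perturbations of order one.

In this paper we determine how far the bounds of \cite{VFP} can be improved. Let $\rho=\mu/(\mu+2n\delta)$, where $\mu$ is the replacement rate and $\delta$ the recovery rate, and let $m$, $m_2$ be the first two moments of the state of a newcomer. For every connected undirected network with $R\le1$, Theorem~\ref{thm:mean} gives
$$
m_2\,\rho\le\lim_{t\to\infty}\E[V(x(t))]\le(m_2+3m)\,\rho .
$$
Thus the topology and the margin affect the expectation only by a factor of at most $1+3m/m_2$. Theorem~\ref{thm:sharp} constructs weighted networks showing that the coefficient $3$ cannot be lowered, although $2$ suffices for regular networks. Theorem~\ref{thm:var} shows that the variance has order $\rho/n$ when the state of a newcomer is not deterministic. All the results concern the replacement process on a fixed network.

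\section{SIS model with replacements}

In this section we define the process and its stationary regime. Inequalities between vectors or matrices are entrywise, $\circ$ is the entrywise product, $e_i$ is the $i$-th coordinate vector, and $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm.

Let $A$ be the symmetric, nonnegative adjacency matrix of a connected weighted graph without loops, and let $\lambda_1$ be its largest eigenvalue. Given an infection rate $\beta>0$ and a recovery rate $\delta>0$, we write $B=\beta A$ and $b=\beta\lambda_1$. The infection probabilities $x\in[0,1]^n$ follow
\begin{equation}\label{eq:sis}
\dot x_i=-\delta x_i+(1-x_i)(Bx)_i .
\end{equation}
We denote by $v$ a positive vector with $Bv=bv$.

\begin{assumption}[Replacements \cite{VFP}]\label{ass:rep}
At the points of a Poisson process of rate $\mu>0$, the state of a uniformly chosen agent is overwritten by a copy of a random variable $\Theta\in[0,1]$. All choices are independent, and $A$ does not change. We write $m=\E[\Theta]>0$ and $m_2=\E[\Theta^2]$.
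\end{assumption}

\begin{assumption}[Reproduction number]\label{ass:R}
$R=b/\delta\le1$.
\end{assumption}

The initial state is deterministic and arbitrary. We set
$$
V(x)=\frac{\norm{x}^2}{n},\qquad r=\frac\mu n,\qquad \rho=\frac{r}{r+2\delta},
$$
so that each agent is replaced at rate $r$. Theorem~1 of \cite{VFP} is stated for a complete graph with equal weights and $R<1$, but its proof applies under our assumptions and gives
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\E[V(x(t))]\le\frac{\mu m_2}{\mu+2n\delta(1-R)} .
\end{equation}

System \eqref{eq:sis} is cooperative on $[0,1]^n$. By the comparison principle \cite[Ch.~3]{Smith}, its solutions dominate subsolutions and are nondecreasing in the initial state and in $B$. Common replacements preserve the order. To quantify this comparison, let $\Phi(t,s)\ge0$ be the transition matrix of the linear system $\dot\ell=(B-\delta I)\ell$ in which $\ell_i$ is set to zero at each replacement of agent $i$ in $(s,t]$.

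\begin{lemma}[Contraction]\label{lem:contr}
Under Assumptions~\ref{ass:rep} and \ref{ass:R}, $\norm{\Phi(t,s)}\le1$, and every deterministic vector $y$ satisfies
\begin{equation}\label{eq:Phi}
\E\norm{\Phi(t,s)y}^2\le e^{-r(t-s)}\norm{y}^2 .
\end{equation}
If two solutions satisfy $x(s)\le x'(s)$ and share the replacements after time $s$, then $\Delta=x'-x$ satisfies $0\le\Delta(t)\le\Phi(t,s)\Delta(s)$.
\end{lemma}
\begin{proof}
Since $B-\delta I$ is negative semidefinite, $\norm{\ell}^2$ does not increase between replacements. It drops by $\ell_i^2$ at rate $r$ for each $i$, which proves the bounds on $\Phi$. The difference $\Delta$ is nonnegative, $\Delta_i$ is set to zero when $i$ is replaced, and between replacements
\begin{equation}\label{eq:diff}
\dot\Delta_i=-\delta\Delta_i+(1-x_i')(B\Delta)_i-\Delta_i(Bx)_i .
\end{equation}
Hence $\dot\Delta\le(B-\delta I)\Delta$, and the last claim follows.
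\end{proof}

Extend the replacements to all $t\in\mathbb R$. The solution started from $0$ at time $s$ increases, as $s\to-\infty$, to a stationary solution. For $t\ge0$, every solution lies between those started from $0$ and $\one$ at time zero. By Lemma~\ref{lem:contr}, its mean-square distance from the stationary solution is at most $ne^{-rt}$. Therefore
$$
V_\infty=\lim_{t\to\infty}\E[V(x(t))],\qquad
\Sigma_\infty=\lim_{t\to\infty}\Var(V(x(t)))
$$
exist and equal the stationary expectation and variance.

We will repeatedly use the following consequence of the compensation formula for Poisson processes. Let $y$ be a bounded, stationary, adapted scalar process, which is reset to $\psi(\Theta)$ at the replacements of a given agent and has a bounded derivative between them. Then
\begin{equation}\label{eq:balance}
\E[\dot y]+r\big(\E[\psi(\Theta)]-\E[y]\big)=0 .
\end{equation}

\section{First moment}

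Throughout this section, Assumptions~\ref{ass:rep} and \ref{ass:R} hold, $x$ is stationary, $h=Bx$, and $\delta_r=\delta+r/2$. Applying \eqref{eq:balance} to $x_i$ and $x_i^2$ gives
\begin{align}
(\delta+r)\E[x_i]&=rm+\E[h_i]-\E[x_ih_i],\label{eq:x1}\\
2\delta_r\E[x_i^2]&=rm_2+2\E[x_i(1-x_i)h_i].\label{eq:x2}
\end{align}
Summing \eqref{eq:x1} with weights $v_i$ shows that $\sum_iv_i\E[x_ih_i]\le rm\sum_iv_i$. Together with \eqref{eq:x2}, this yields
\begin{equation}\label{eq:weighted}
\sum_iv_i\E[x_i^2]\le(m_2+2m)\rho\sum_iv_i .
\end{equation}
On a regular network, where all row sums of $A$ are equal, $v=\one$ and hence $V_\infty\le(m_2+2m)\rho$. In general, removing the weights from \eqref{eq:weighted} costs the factor $\max_iv_i/\min_iv_i$, which can be arbitrarily large. We avoid this loss by localizing the balance to level sets, in the spirit of Stampacchia's truncation method \cite{Sta}, and integrating over the level.

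We first split the state as $x=\xi+w$. At a replacement of agent $i$, the imported part $\xi_i$ takes the value of the newcomer and the acquired part $w_i$ is set to zero. Between replacements,
$$
\dot\xi_i=-(\delta+h_i)\xi_i,\qquad \dot w_i=-\delta w_i+(1-w_i)h_i .
$$
These equations add up to \eqref{eq:sis}, and both parts are nonnegative and stationary. Let $\bar\xi=\E[\xi]$ and $W_i=\E[w_i^2]^{1/2}$. By \eqref{eq:balance},
\begin{align}
(\delta+r)\bar\xi_i&=rm-\E[\xi_ih_i],\label{eq:xi}\\
(\delta+r)\E[w_i]&=\E[h_i]-\E[w_ih_i],\label{eq:w1}\\
\delta_rW_i^2&=\E[w_i(1-w_i)h_i].\label{eq:w2}
\end{align}

\begin{proposition}[Acquired infection]\label{prop:cubic}
It holds that
\begin{equation}\label{eq:cubic}
\frac23\,\delta_r\sum_iW_i^3\le W^TB\bar\xi .
\end{equation}
\end{proposition}
\begin{proof}
Fix $s>0$ and let $D=\{i:W_i>sv_i\}$. We compare $w$ with a process $z$ in which the agents in $D$ are shielded from the imported part. Namely, $z_i$ is set to zero when $i$ is replaced, and otherwise
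$$
\dot z_i=-\delta z_i+(1-z_i)f_i,\qquad f_i=(Bz)_i+1_{\{i\notin D\}}(B\xi)_i .
$$
Starting from zero at a time that tends to $-\infty$, we obtain as an increasing limit a solution that is jointly stationary with $(\xi,w)$. Since $h=Bw+B\xi$, comparison gives $0\le z\le w$ and $0\le f\le h$. Identities \eqref{eq:w1} and \eqref{eq:w2} also hold for $(z,f)$, with $Z_i=\E[z_i^2]^{1/2}$ in place of $W_i$.

We claim that $Z\le sv$. For $i\notin D$, we have $Z_i\le W_i\le sv_i$. For $i\in D$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sub}
\delta_rZ_i^2\le\E[z_if_i]=\E[z_i(Bz)_i]\le Z_i(BZ)_i .
\end{equation}
If $\max_iZ_i/v_i$ exceeded $s$, it would be attained at some $i\in D$. There $Z_i>0$ and $(BZ)_i\le bZ_i$, so \eqref{eq:sub} would contradict $b<\delta_r$. This proves the claim.

By the claim and \eqref{eq:sub}, $\E[z_if_i]\le\delta_rs^2v_i^2$ on $D$. By \eqref{eq:w2}, $\E[w_ih_i]\ge\delta_rW_i^2$. Thus
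\begin{equation}\label{eq:onD}
\E[w_ih_i-z_if_i]\ge\delta_r(W_i^2-s^2v_i^2),\qquad i\in D .
\end{equation}
Now subtract the identities \eqref{eq:w1} for $w$ and $z$, and sum with weights $v_i$. Since $v^TB=bv^T$ by symmetry,
\begin{multline*}
\sum_iv_i\E[w_ih_i-z_if_i]\\
=(b-\delta-r)\,v^T\E[w-z]+\sum_{i\in D}v_i(B\bar\xi)_i .
\end{multline*}
The first term on the right is nonpositive, and every term on the left is nonnegative. Keeping those with $i\in D$ and using \eqref{eq:onD}, we get
$$
\delta_r\sum_{i:\,W_i>sv_i}v_i(W_i^2-s^2v_i^2)\le\sum_{i:\,W_i>sv_i}v_i(B\bar\xi)_i .
$$
Finally, we integrate over $s>0$. Agent $i$ appears for $s<W_i/v_i$, and contributes $\frac23\delta_rW_i^3$ to the left-hand side and $W_i(B\bar\xi)_i$ to the right-hand side.
\end{proof}

The eigenvector has disappeared from \eqref{eq:cubic}. It remains to account for the correlation between the imported and acquired parts. A large value of $\E[\xi_ih_i]$ can increase $\E[x_i^2]$, but by \eqref{eq:xi} it also reduces the source $\bar\xi_i$. The next lemma shows that the second effect compensates for the first.

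\begin{lemma}[Compensation]\label{lem:alg}
Let $C$ be a symmetric nonnegative matrix with $\norm{C}\le1$. If $\omega\in[0,\infty)^n$ and $g\in[0,1]^n$ satisfy $\sum_i\omega_i^3\le\omega^TCg$, then
$$
\sum_i\big(3\omega_i^2+2(1-g_i)\big)\le3n .
$$
\end{lemma}
\begin{proof}
For $y\ge0$ and $c\in[0,1]$, define
$$
P(y,c)=\tfrac13+\tfrac23c+y^3-y^2 .
$$
Since $y^3-y^2\ge-4/27$, we have $P>0$ and $P(y,1)\ge23/27$. We claim that
\begin{equation}\label{eq:pair}
P(y,c)P(y',c')\ge\tfrac14(yc'+y'c)^2 .
\end{equation}
The left-hand side minus the right-hand side is concave in each of $c$ and $c'$ separately. By symmetry, three cases suffice.

If $c=c'=0$, the right-hand side vanishes.

If $c=c'=1$, we combine
$$
P(y,1)-\tfrac12(1+y^2)=\tfrac12(y-1)^2(2y+1)\ge0
$$
with $(1+y^2)(1+y'^2)\ge(y+y')^2$.

If $c=0$ and $c'=1$, the arithmetic--geometric mean inequality gives
$$
\tfrac13+\tfrac12y^3+\tfrac12y^3\ge(9/4)^{1/3}y^2\ge\tfrac{13}{10}y^2 .
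$$
Hence $P(y,0)P(y',1)\ge\frac{3}{10}\cdot\frac{23}{27}y^2\ge\frac14y^2$, which completes the proof of \eqref{eq:pair}.

Let $\phi_i=P(\omega_i,g_i)^{1/2}$. By \eqref{eq:pair},
\begin{align*}
\sum_i\omega_i^3&\le\sum_{i,j}C_{ij}\frac{\omega_ig_j+\omega_jg_i}{2}\le\phi^TC\phi\\
&\le\norm{\phi}^2=\sum_i\Big(\frac13+\frac23g_i+\omega_i^3-\omega_i^2\Big).
\end{align*}
The cubic terms cancel, and the result follows.
\end{proof}

\begin{theorem}[Expectation]\label{thm:mean}
On every connected undirected weighted network, under Assumptions~\ref{ass:rep} and \ref{ass:R},
\begin{equation}\label{eq:main}
\frac{\mu\,m_2}{\mu+2n\delta}\le V_\infty\le\frac{\mu\,(m_2+3m)}{\mu+2n\delta}.
\end{equation}
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:x2}, since $\rho=r/(2\delta_r)$. For the upper bound, let
$$
g=\frac{\delta+r}{rm}\,\bar\xi,\qquad\omega=\frac{W}{\sqrt{3m\rho}},\qquad C=\frac{B}{\delta+r}.
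$$
By \eqref{eq:xi}, $g\in[0,1]^n$ and $\E[\xi_ih_i]=rm(1-g_i)$. Inequality \eqref{eq:cubic} becomes $\sum_i\omega_i^3\le\omega^TCg$. Subtracting twice \eqref{eq:w2} from \eqref{eq:x2}, we obtain
\begin{align*}
2\delta_r\big(\E[x_i^2]-W_i^2\big)&=rm_2+2\E[\xi_i(1-x_i-w_i)h_i]\\
&\le rm_2+2rm(1-g_i).
\end{align*}
Therefore
$$
\E[x_i^2]\le\rho m_2+\rho m\big(3\omega_i^2+2(1-g_i)\big).
$$
We average over $i$ and apply Lemma~\ref{lem:alg}.
\end{proof}

The lower bound is optimal, since \eqref{eq:old} converges to it as $R\to0$. At $R=1$, the right-hand side of \eqref{eq:old} is $m_2$. It then exceeds the true value by a factor of at least $(1+2n\delta/\mu)\,m_2/(m_2+3m)$ on every undirected network.

\begin{remark}[Directed networks]
Symmetry cannot be dropped. Let $B_{i1}=\kappa$ for $i\ne1$, let all other entries vanish, and suppose that $\Theta>0$ almost surely. The spectral radius is zero. However, $x_1$ is positive and does not depend on $\kappa$, so $x_i\to1$ almost surely for each $i\ne1$ as $\kappa\to\infty$. Thus $\liminf_{\kappa\to\infty}V_\infty\ge1-1/n$, however small $\rho$ is.
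\end{remark}

\section{Extremal networks}

We now show that the coefficient $3$ in \eqref{eq:main} is optimal. The idea is to make each import spread to agents whose eigenvector entries are smaller than that of the newcomer, because \eqref{eq:weighted} gives them less weight. Links toward agents with larger entries will be so weak that the import dies out before crossing them.

By rescaling time, we take $\delta=1$. Let $\varphi_t$ be the flow of the closed system \eqref{eq:sis}, and define the response to a single import at agent $i$ by
$$
J_i(B)=\E\int_0^\infty\norm{\varphi_t(\Theta e_i)}^2dt\in[0,\infty].
$$
By comparison and monotone convergence,
\begin{equation}\label{eq:Jcont}
J_i((1-\epsilon)B)\uparrow J_i(B)\qquad\text{as }\epsilon\downarrow0 .
\end{equation}

\begin{lemma}[Rare replacements]\label{lem:rare}
For a fixed network, under Assumptions~\ref{ass:rep} and \ref{ass:R} with $\delta=1$,
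$$
\liminf_{\mu\to0}\frac{V_\infty}{\rho}\ge\frac2n\sum_iJ_i(B).
$$
\end{lemma}
\begin{proof}
In the stationary regime, the time since the last replacement is exponential with rate $\mu$. If that replacement concerned agent $i$, the state just after it was at least $\Theta e_i$. Hence
$$
V_\infty\ge\frac rn\sum_i\E\int_0^\infty e^{-\mu t}\norm{\varphi_t(\Theta e_i)}^2dt .
$$
We use $r\ge2\rho$ and let $\mu\to0$.
\end{proof}

\begin{definition}[Adding a level]\label{def:glue}
Let $B$ be a symmetric nonnegative matrix with zero diagonal, possibly empty, and let $Bv=v$ with $v$ positive. Fix $u>0$, $\epsilon\in(0,1)$ and integers $\nu\ge1$, $M\ge2$. A \emph{unit} consists of a copy of the agents of $B$ and of $\nu$ new agents. Set
$$
\hat v=(v,u\one_\nu),\qquad S_2=\sum_j\hat v_j^2,\qquad S_3=\sum_j\hat v_j^3,
$$
and let $\Pi=\hat v\hat v^T/S_2$ and $K=(\one_M\one_M^T-I_M)/(M-1)$. The new network has $M$ units and matrix
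\begin{align*}
B'&=(1-\epsilon)B_0+\epsilon\,K\otimes\Pi,\\
B_0&=I_M\otimes(B\oplus0)+K\otimes(0\oplus I_\nu).
\end{align*}
\end{definition}

In $B_0$, the old networks are disjoint and the $M$ copies of each new agent form a clique. The term $K\otimes\Pi$ couples different units. The network $B'$ is connected and undirected, and has no loops. The vector $v'=\one_M\otimes\hat v$ satisfies $B_0v'=B'v'=v'$, so $B'$ has spectral radius one.

\begin{proposition}[Response of a level]\label{prop:glue}
In Definition~\ref{def:glue}, every copy $i'$ of an old agent $i$ satisfies $J_{i'}(B')\ge J_i((1-\epsilon)B)$. With all parameters other than $M$ fixed, every new agent $i$ satisfies
\begin{equation}\label{eq:new}
\liminf_{M\to\infty}J_i(B')\ge\frac{m_2}{2}+m\,\frac{uS_2}{S_3}.
\end{equation}
\end{proposition}
\begin{proof}
The first statement follows by comparison. For the second, all new agents play the same role, and by Fatou's lemma it suffices to treat a deterministic value $\Theta=\theta\in(0,1]$. Let $x(t)=\varphi_t(\theta e_i)$ be the solution on $B'$, and let $\ell(t)=\theta e^{(B'-I)t}e_i$, so that $x\le\ell$. Below, $c$ denotes constants independent of $M$ and $t$.

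\emph{Spreading.} As $i$ is new, $B'e_i\le(c/M)v'$. Since $B'v'=v'$, the same bound holds for $(B')^je_i$ for all $j\ge1$. Expanding the exponential gives
\begin{equation}\label{eq:ell}
\ell(t)\le\theta e^{-t}e_i+\frac cMv',\qquad B'\ell(t)\le\frac cMv'.
\end{equation}
The second inequality implies $\dot x\ge(B'-I)x-(c/M)x$, and therefore $x(t)\ge e^{-ct/M}\ell(t)$.

The sum $\sum_jv'_j\ell_j(t)$ is constant and equal to $\theta u$. By \eqref{eq:ell}, a single unit contributes at most $\theta ue^{-t}+c/M$ to it. Thus
$$
(K\otimes\Pi)\ell(t)\ge\frac{\theta u(1-e^{-t})-c/M}{(M-1)S_2}\,v'.
$$
The matrix $e^{((1-\epsilon)B_0-I)t}$ is nonnegative and maps $v'$ to $e^{-\epsilon t}v'$. Variation of constants yields
$$
\ell(T)\ge v'\int_0^T\epsilon e^{-\epsilon(T-t)}\,\frac{\theta u(1-e^{-t})-c/M}{(M-1)S_2}\,dt .
$$
Fix $\eta\in(0,1/2)$. For each sufficiently large $T$, and then all sufficiently large $M$, we conclude that
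\begin{equation}\label{eq:spread}
x(T)\ge\frac{(1-\eta)\theta u}{MS_2}\,v'.
\end{equation}
Moreover, $x_i(t)\ge\theta e^{-t}$ gives
\begin{equation}\label{eq:early}
\int_0^T\norm{x}^2dt\ge\frac{\theta^2}{2}(1-e^{-2T}).
\end{equation}

\emph{Decay.} The states of the form $\one_M\otimes y$ are invariant, and on them the dynamics is $\dot y=G(y)$, where
\begin{align*}
G(y)&=(\hat B-I)y-y\circ\hat By,\\
\hat B&=(1-\epsilon)(B\oplus I_\nu)+\epsilon\Pi .
\end{align*}
This system does not depend on $M$. We build a subsolution from the usual expansion along the principal eigenvector (compare \cite{PV}). The matrix $\hat B$ is symmetric with positive entries and $\hat B\hat v=\hat v$, so the range of $I-\hat B$ is $\hat v^\perp$. With $\gamma=S_3/S_2$, there is therefore a vector $p$ such that
$$
(I-\hat B)p=\gamma\hat v-\hat v\circ\hat v .
$$
Let $y=\alpha\hat v+\alpha^2p$, where
$$
\dot\alpha=-(1+\eta)\gamma\alpha^2,\qquad\alpha(0)=\frac{(1-2\eta)\theta u}{MS_2}.
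$$
Then $G(y)=-\gamma\alpha^2\hat v+O(\alpha^3)$, and
$$
G(y)-\dot y=\eta\gamma\alpha^2\hat v+O(\alpha^3),
$$
with implied constants independent of $M$. For large $M$, the function $y$ is thus a subsolution with entries in $[0,1]$, and $\one_M\otimes y(0)\le x(T)$ by \eqref{eq:spread}. Hence $x(T+t)\ge\one_M\otimes y(t)$ for all $t\ge0$. Since $\int_0^\infty\alpha^2dt=\alpha(0)/((1+\eta)\gamma)$,
\begin{align*}
\int_T^\infty\norm{x}^2dt&\ge\Big(1-\frac cM\Big)MS_2\int_0^\infty\alpha^2dt\\
&=\Big(1-\frac cM\Big)\frac{1-2\eta}{1+\eta}\,\frac{\theta uS_2}{S_3}.
\end{align*}
We add \eqref{eq:early} and let $M\to\infty$, $T\to\infty$ and $\eta\to0$, in this order.
\end{proof}

\begin{theorem}[Optimality]\label{thm:sharp}
Fix $\beta,\delta,\mu>0$, the law of $\Theta$ in Assumption~\ref{ass:rep}, and $\zeta>0$. There are arbitrarily large connected undirected weighted networks with $R<1$ for which
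$$
V_\infty\ge\frac{\mu\,(m_2+3m-\zeta)}{\mu+2n\delta}.
$$
\end{theorem}
\begin{proof}
We take $\delta=1$ and construct $B$, which determines $A=B/\beta$. Fix $q>1$ and let
$$
\kappa_k=\frac{\sum_{j=0}^{k-1}q^{-2j}}{\sum_{j=0}^{k-1}q^{-3j}} .
$$
We show by induction on $L$ that there is a connected network with $L$ levels of equal size and the following two properties. The vector $v$ equal to $q^k$ on level $k$ satisfies $Bv=v$, and every agent $i$ of level $k$ satisfies
\begin{equation}\label{eq:ind}
J_i(B)>\frac{m_2}{2}+m\kappa_k-\frac\zeta4 .
\end{equation}
To create level $L$, apply Definition~\ref{def:glue} to the network with $L-1$ levels, taking $u=q^L$ and $\nu$ equal to the size of a level. For $L=1$, start from the empty network with $\nu=1$. The new levels again have equal size, and $uS_2/S_3=\kappa_L$. By \eqref{eq:Jcont} and Proposition~\ref{prop:glue}, a small enough $\epsilon$ preserves \eqref{eq:ind} for the old agents, whatever $M$ is. A large $M$ then gives \eqref{eq:ind} for the new agents. This completes the induction.

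As $L\to\infty$, the average of $\kappa_1,\ldots,\kappa_L$ tends to $(1-q^{-3})/(1-q^{-2})$, which tends to $3/2$ as $q\downarrow1$. We can thus choose $q$ and $L$ so that
$$
\frac2n\sum_iJ_i(B)>m_2+3m-\zeta .
$$
By \eqref{eq:Jcont}, this remains true after multiplying $B$ by a factor slightly below one, which makes $R<1$. By Lemma~\ref{lem:rare}, there is $\mu_0>0$ such that this network satisfies the claimed bound for all replacement rates up to $\mu_0$.

For the prescribed rate $\mu$, take any number $N\ge\mu/\mu_0$ of disjoint copies. Each copy receives replacements at rate $\mu/N$ and has the same value of $\rho$ as the union, so the union satisfies the bound. Finally, connect the copies by edges light enough to keep $R<1$. By comparison, this does not decrease $V_\infty$.
\end{proof}

Together, Theorems~\ref{thm:mean} and \ref{thm:sharp} give
$$
\sup\frac{V_\infty}{\rho}=m_2+3m
$$
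for every $\beta$, $\delta$, $\mu$ and law of $\Theta$. The supremum is over connected undirected weighted networks of all sizes with $R<1$. By \eqref{eq:weighted}, regular networks, including the complete graph used in \cite{VFP}, stay at least $m$ below this value.

\section{Variance}

In \cite{VFP} the variance is bounded through the second moment, and the authors point out that this is probably conservative. Their bound is at least $(1-1/n)$ times the square of the right-hand side of \eqref{eq:old}. In particular, it does not vanish as $n\to\infty$ when the rate $r$ per agent is fixed. To find the correct order we use the following result, which is the Poincar\'e inequality \cite[Thm.~18.7]{LP} rewritten with the Mecke equation \cite[Thm.~4.1]{LP}.

\begin{lemma}[Poisson Poincar\'e inequality \cite{LP}]\label{lem:poinc}
Let $F$ be a bounded measurable function of a Poisson process with finite intensity measure, and let $F^{(k)}$ be its value after deleting the point $k$. Then $\Var(F)\le\E\sum_k(F-F^{(k)})^2$.
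\end{lemma}

As in the method of self-bounding functions \cite{BLM}, we will control the right-hand side by the expectation of $F$ itself.

\begin{theorem}[Variance]\label{thm:var}
On every connected undirected weighted network, under Assumptions~\ref{ass:rep} and \ref{ass:R},
\begin{equation}\label{eq:var}
\frac{\Var(\Theta^2)}{3}\,\frac\rho n\le\Sigma_\infty\le\frac{9V_\infty}{n}\le9(m_2+3m)\,\frac\rho n .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix $t$ and let $F=\norm{x(t)}^2$. Denote by $(t_k,i_k,\Theta_k)$ the times, agents and values of the replacements in $(0,t]$, and set
$$
U_k=\Phi(t,t_k)e_{i_k},\qquad\chi_k=x_{i_k}(t_k^-).
$$
Deleting replacement $k$ has the same effect as changing its value from $\Theta_k$ to $\chi_k$. Let $x^{(k)}$ be the resulting state at time $t$, and write $x=x(t)$. By Lemma~\ref{lem:contr}, either $0\le x-x^{(k)}\le U_k$ or $0\le x^{(k)}-x\le\chi_kU_k$. Since $\chi_k\le1$ and $\norm{U_k}\le1$, in both cases
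\begin{equation}\label{eq:infl}
|F-F^{(k)}|\le2x^TU_k+\chi_k\norm{U_k}.
\end{equation}

For real numbers $c_k$, the vector $\sum_kc_kU_k$ is the state at time $t$ of $\dot\ell=(B-\delta I)\ell$, started from zero, when $\ell_{i_k}$ is overwritten by $c_k$ at time $t_k$. The quantity $\norm{\ell}^2$ does not increase along the flow, and it increases by at most $c_k^2$ at time $t_k$. Thus the matrix with columns $U_k$ has norm at most one, and so does its transpose. Consequently, in every realization,
$$
\sum_k(x^TU_k)^2\le F .
$$
Next, $x(s)$ is independent of $\Phi(t,s)$. The Mecke equation and \eqref{eq:Phi} give
\begin{align*}
\E\sum_k\chi_k^2\norm{U_k}^2&=r\sum_i\int_0^t\E[x_i(s)^2]\,\E\norm{\Phi(t,s)e_i}^2ds\\
&\le\int_0^tre^{-r(t-s)}\E\norm{x(s)}^2ds .
\end{align*}
Both $\E[F]$ and the last integral tend to $nV_\infty$. By Lemma~\ref{lem:poinc}, \eqref{eq:infl} and Minkowski's inequality, $n^2\Sigma_\infty\le(2+1)^2nV_\infty$. The last inequality in \eqref{eq:var} is Theorem~\ref{thm:mean}.

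\emph{Lower bound.} Consider the stationary process at a fixed time, and again let $F=\norm{x}^2$. Let $\tau_i$ be the time since the last replacement of agent $i$, and let $\Theta_i$ now denote the value assigned then. Condition on all replacement times and agents, and on all values except $\Theta_1,\ldots,\Theta_n$. These remain independent copies of $\Theta$.

Let $d_i=(B\one)_i$. Raising $\Theta_i$ from $\theta$ to $\theta'$ produces a state $x'\ge x$. By \eqref{eq:diff} and \eqref{eq:sis},
\begin{align*}
x_i'-x_i&\ge(\theta'-\theta)e^{-(\delta+d_i)\tau_i},\\
x_i'+x_i&\ge(\theta'+\theta)e^{-\delta\tau_i}.
\end{align*}
Hence $F-c_i\Theta_i^2$ is nondecreasing in $\Theta_i$, where $c_i=e^{-(2\delta+d_i)\tau_i}$. Two nondecreasing functions of one variable are nonnegatively correlated, so the conditional covariance of $F$ and $\Theta_i^2$ is at least $c_i\Var(\Theta^2)$. By Bessel's inequality, the conditional variance of $F$ is at least $\Var(\Theta^2)\sum_ic_i^2$.

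Each $\tau_i$ is exponential with rate $r$, and $\frac1n\sum_id_i\le b\le\delta$. Taking expectations and using Jensen's inequality,
$$
\Var(F)\ge\sum_i\frac{r\,\Var(\Theta^2)}{r+4\delta+2d_i}\ge\frac{nr\,\Var(\Theta^2)}{r+6\delta}.
$$
The result follows from $r/(r+6\delta)\ge\rho/3$.
\end{proof}

If $\Theta$ is not deterministic, the two ends of \eqref{eq:var} differ by a factor that depends only on its law. Moreover, $\Sigma_\infty/V_\infty^2\le9/(m_2n\rho)$, so the stationary value of $V$ concentrates around its expectation as $n\rho\to\infty$.

\section{Numerical comparison}

Table~\ref{tab} evaluates the closed-form bounds for $n=10^4$, with the other parameters as in \cite{VFP}: $\delta=0.075$, $\mu=7$ and $\Theta$ uniform on $[0,1]$. In this case $m_2+3m=11/6$, and \eqref{eq:main} determines $V_\infty$ within a factor of $5.5$.

\begin{table}[ht]
\centering
\caption{Rounded values of the bounds for $n=10^4$.}\label{tab}
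\begin{tabular}{lcc}
\hline
Bound & $V_\infty$ & $\Sigma_\infty$\\
\hline
Upper, \cite{VFP}, $R=0.65$ & $4.4\cdot10^{-3}$ & $1.9\cdot10^{-5}$\\
Upper, \cite{VFP}, $R=0.9$ & $1.5\cdot10^{-2}$ & $2.2\cdot10^{-4}$\\
Upper, \cite{VFP}, $R=0.99$ & $1.1\cdot10^{-1}$ & $1.1\cdot10^{-2}$\\
Upper, \cite{VFP}, $R\to1$ & $3.3\cdot10^{-1}$ & $1.1\cdot10^{-1}$\\
\hline
Upper, this paper, all $R\le1$ & $8.5\cdot10^{-3}$ & $7.7\cdot10^{-6}$\\
Lower, this paper, all $R\le1$ & $1.5\cdot10^{-3}$ & $1.4\cdot10^{-8}$\\
\hline
\end{tabular}
\end{table}

In general, the upper bound in \eqref{eq:main} is smaller than \eqref{eq:old} exactly when $R(1-\rho)>3m/(m_2+3m)$. Bound \eqref{eq:old} remains the better one for large margins or fast replacements, as in the example with $50$ agents in \cite{VFP}. In that range, the lower bound in \eqref{eq:main} shows that \eqref{eq:old} cannot be improved by more than the factor $1+3m/m_2$.

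\section{Conclusion}

We showed that, on undirected networks with reproduction number at most one, the expected infection level of the SIS epidemic with replacements has order $\rho$ regardless of the topology and the stability margin. We found the optimal constants $m_2$ and $m_2+3m$, the second through a family of weighted hierarchical networks. For nondegenerate newcomers, the variance has order $\rho/n$.

Several questions remain open. The constants in the variance bounds have not been optimized. Our extremal networks use weights on many scales, and we have not determined the optimal constant for unweighted graphs or for a prescribed size. It would also be useful to know whether a similar bound holds when newcomers draw new connections, since the proof of Proposition~\ref{prop:cubic} relies on a fixed principal eigenvector.

\end{document}
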